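\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Stable Equilibria of the Discrete Hanging Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the local minima of the energy of a planar chain of $n$ rigid links with arbitrary masses and lengths. Every local minimum other than the usual hanging shape has one or two links in compression. We show that for $n\ge4$ a given chain admits at most $2n$ different sets of compressed links, and that some chains admit $2n-2$. Then we find all local minima for $n\ge7$ identical links. If $n$ is even there is only one. If $n$ is odd there is a second one, containing a loop, exactly when the span is below a threshold asymptotic to about $1.97\ln n$ link lengths.
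\end{abstract}

\section{Introduction}

A chain of rigid links hung from two points comes to rest at a local minimum of its potential energy. The usual treatment assumes that every link points from left to right and looks for the global minimum. But a chain whose joints confine it to a plane, like a bicycle chain, may also be caught in a fold or a loop. It is natural to ask in how many ways this can happen.

The usual hanging shape is well understood. It is posed as a constrained optimization problem in Section 10.4 of \cite{Luen}, and is computed from non-linear equations in \cite{Wang} and \cite{AY}. In \cite{GV}, convex models are advocated for the related cable problem. The work closest to ours is \cite{GS}, where Gabrys and Sremac allow arbitrary masses and lengths. They prove that, for links pointing from left to right, the problem has an exact convex reformulation with a unique solution. Our description of \cite{Wang, AY} follows theirs.

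Multiple equilibria have been studied in neighboring settings. For continuous elastic strings, several compressive states may coexist \cite{Ant, Rod}. For planar polygons with fixed edge lengths, the Morse indices of the critical points of the oriented area are known \cite{PZ}. We know of no earlier count or classification of the local minima of the hanging chain for general $n$.

We keep the model of \cite{GS}, but let the links point in any direction. In Section~\ref{sec:form} we state the problem and define the pattern of an equilibrium, which is its set of compressed links. In Section~\ref{sec:stab} we reduce stability to a test on a $2\times2$ matrix. In Section~\ref{sec:count} we prove that the largest possible number of stable patterns lies between $2n-2$ and $2n$, and that arbitrarily many stable equilibria can share one pattern. In Section~\ref{sec:unif} we determine all stable equilibria of a chain of $n\ge7$ identical links.

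\section{Formulation of the Problem}
\label{sec:form}

Our question is the following.

\begin{problem}
A chain of $n\ge2$ rigid links, with masses $m_i$ and lengths $\ell_i$, moves in a vertical plane with its ends pinned at $(0,0)$ and $(d,0)$. Which positions are local minima of the potential energy, and which links are compressed in them?
\end{problem}

As is customary for planar linkages, the joints turn freely and links may pass over one another. Each link has its center of mass at its midpoint. The hypotheses of \cite{GS} are in force throughout.

\begin{assumption}
\label{as:main}
All masses and lengths are positive, and $\max_i\ell_i<d<\sum_i\ell_i$.
\end{assumption}

Let link $i$ span the vector $(x_i,y_i)=\ell_iu_i$, where $u_i=(\cos\phi_i,\sin\phi_i)$. We call it \emph{forward} if $x_i>0$ and \emph{backward} if $x_i<0$. Put $c_i=\frac12m_i+\sum_{j>i}m_j$, so that $c_1>\dots>c_n$. Up to a constant and a positive factor the energy is $\sum_ic_iy_i$, see \cite{GS}. This gives the problem
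\begin{equation}
\min_{\phi}\Big\{\sum_{i=1}^nc_iy_i \ :\ \sum_{i=1}^nx_i=d,\ \sum_{i=1}^ny_i=0\Big\}.
\label{eq:main}
\end{equation}
A feasible point is \emph{flat} if all links are parallel, and hence horizontal. At every other feasible point the two constraints have independent gradients. With multipliers $z=(\mu,t)$, the Lagrangian is $d\mu-\sum_i\ell_i(\mu,t-c_i)\cdot u_i$. It is stationary exactly when there are real numbers $T_i$ with
\begin{equation}
T_iu_i=(\mu,\,t-c_i),\qquad i\in\{1,\dots,n\}.
\label{eq:kkt}
\end{equation}
Here $T_i$ is the tension at the midpoint of link $i$. Any two non-parallel links determine $z$, so the multipliers are unique and vary continuously.

\begin{definition}
An \emph{equilibrium} is a non-flat feasible point satisfying \eqref{eq:kkt}. Its \emph{pattern} is the set $K=\{i:T_i<0\}$. An equilibrium is \emph{stable} if it is a local minimizer of \eqref{eq:main}, not necessarily strict. A \emph{stable pattern} of the chain is the pattern of a stable equilibrium.
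\end{definition}

At an equilibrium $\mu\ne0$. Otherwise all links but at most one would be vertical, contradicting $d>\max_i\ell_i$. Therefore,
\begin{equation}
|T_i|=r_i:=\sqrt{\mu^2+(t-c_i)^2}>0,\qquad x_i=\frac{\ell_i\mu}{T_i},\qquad \frac{y_i}{x_i}=\frac{t-c_i}{\mu}.
\label{eq:basic}
\end{equation}
In particular, the slopes increase along the chain if $\mu>0$ and decrease if $\mu<0$. Substituting \eqref{eq:kkt} into the constraints shows that the equilibria with pattern $K$ correspond to the critical points, with $\mu\ne0$, of
\begin{equation}
F_K(z)=\sum_{i\notin K}\ell_i\,|z-(0,c_i)|-\sum_{i\in K}\ell_i\,|z-(0,c_i)|-d\mu.
\label{eq:dual}
\end{equation}

\section{Conditions for Stability}
\label{sec:stab}

We write $n_-$ and $n_0$ for the numbers of negative and zero eigenvalues. The following fact is standard, see \cite{CC, Gould}. It comes from computing the inertia of $\left(\begin{smallmatrix}\Delta&C^T\\C&0\end{smallmatrix}\right)$ in two ways.

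\begin{lemma}
\label{lem:inertia}
Let $\Delta$ be an invertible symmetric matrix, let $C$ have full row rank, and let $W=C\Delta^{-1}C^T$. The quadratic form $\Delta$ restricted to $\ker C$ has $n_-(\Delta)-n_-(W)-n_0(W)$ negative eigenvalues and $n_0(W)$ zero eigenvalues.
\end{lemma}

Stability is governed by the $2\times2$ matrix
\[
H=\sum_{i=1}^nx_i\,u_iu_i^T,
\]
whose trace is the span $d$.

\begin{theorem}
\label{thm:types}
Every local minimizer of \eqref{eq:main} is an equilibrium of one of the following types.
\begin{enumerate}
\item[(0)] $K=\emptyset$. There is exactly one such equilibrium. It is the global minimizer, and all its links are forward.
\item[(1)] $K=\{k\}$, $\mu>0$ and $\det H\le0$. Link $k$ is the only backward link.
\item[(2)] $K=\{j,k\}$, $\mu<0$ and $\det H\ge0$. Links $j$ and $k$ are the only forward links.
\end{enumerate}
Conversely, an equilibrium of type (1) or (2) with $\det H\ne0$ is stable.
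\end{theorem}

\begin{proof}
By Assumption~\ref{as:main}, every feasible point has at least two forward links, and a flat one also has a backward link. Near a flat point we use $y$ as coordinates. On the hyperplane $\sum y_i=0$, the function $d-\sum x_i$ has a critical point at $y=0$ with Hessian form $\sum y_i^2/x_i$. Lemma~\ref{lem:inertia}, with $C=(1,\dots,1)$ and $W=d$, shows that this form is non-degenerate and indefinite. Its null vectors therefore span the hyperplane, and by the Morse lemma each of them is the velocity of a feasible curve through the flat point. Since $\sum c_iy_i$ does not vanish identically on the hyperplane, a flat point is not a local minimizer.

At an equilibrium, the Hessian of the Lagrangian in the angles is $\Delta=\operatorname{diag}(\ell_iT_i)$. The constraint Jacobian $C$ has columns $\ell_iJu_i$, where $J$ is the rotation by a right angle. By \eqref{eq:basic},
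\[
W=\sum_i\frac{\ell_i}{T_i}(Ju_i)(Ju_i)^T=\frac1\mu JHJ^T,
\]
and this is also the Hessian of $F_K$. By Lemma~\ref{lem:inertia}, the second-order necessary condition says that $H/\mu$ has exactly $|K|$ non-positive eigenvalues. The condition is sufficient when $\det H\ne0$.

Since its trace is $d$, the matrix $H$ has a positive eigenvalue. If $\mu>0$, then $K$ is the set of backward links, and the condition gives either $K=\emptyset$, or $|K|=1$ and $\det H\le0$. If $\mu<0$, then $K$ is the set of forward links, so $|K|\ge2$, and the condition is that $|K|=2$ and $\det H\ge0$. The converse follows from the same count.

It remains to treat $K=\emptyset$. The function $F_\emptyset$ is coercive because $d<\sum\ell_i$. Where $\mu=0$, its right derivative in $\mu$ is at most $\max_i\ell_i-d<0$. So it has a minimizer with $\mu\neq0$, which gives an equilibrium $u$ with $K=\emptyset$. All its $x_i$ have the same sign, so they are positive. For any other feasible $u'$, equation \eqref{eq:kkt} gives
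\[
\sum_ic_i(y_i'-y_i)=\frac12\sum_i\ell_iT_i\,|u_i'-u_i|^2>0 .
\]
Thus any equilibrium with $K=\emptyset$ is the unique global minimizer.
\end{proof}

Type (0) is the solution found in \cite{GS}. The other two types depend on the chain being confined to a plane. Displacements $w_i$ out of the plane would contribute the form $\sum T_iw_i^2/\ell_i$ on $\sum w_i=0$, and for both types this form has a negative eigenvalue by Lemma~\ref{lem:inertia} with $W=d/\mu$.

\section{Counting the Stable Patterns}
\label{sec:count}

Theorem~\ref{thm:types} leaves $1+n+\binom n2$ candidate patterns. We show that only linearly many can be stable for one chain. The argument rests on three inequalities.

\begin{lemma}
\label{lem:pair}
At an equilibrium of type (2) with pattern $\{j,k\}$, $j<k$, it holds that
\begin{enumerate}
\item[(a)] $\min(x_j,x_k)>\sum_{i\ne j,k}|x_i|$,
\item[(b)] $\sum_{j<i<k}\ell_i<\max(\ell_j,\ell_k)<d<\ell_j+\ell_k$,
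\item[(c)] $\sum_{i<j}\ell_i$ and $\sum_{i>k}\ell_i$ are both less than half the length of the chain.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $v_i=\pm u_i=(\cos\theta_i,\sin\theta_i)$ with $|\theta_i|<\pi/2$. The constraints read
\begin{equation}
\ell_jv_j+\ell_kv_k=(d,0)+\sum_{i\ne j,k}\ell_iv_i.
\label{eq:pair}
\end{equation}
The $\theta_i$ are strictly monotone by \eqref{eq:basic}. Negating all of them preserves \eqref{eq:pair}, so we may take them to be increasing.

The first coordinate of \eqref{eq:pair} gives (a), because $x_j,x_k<d$. It also gives $d<\ell_j+\ell_k$. Let $s$ be the steeper of the links $j$ and $k$. For $j<i<k$ we have $\cos\theta_i\ge\cos\theta_s$, so (a) yields $\sum_{j<i<k}\ell_i<\ell_s$. This proves (b).

For (c), let $\alpha=(1+\sin\theta_j)/\cos\theta_j>0$ and $\omega_i=\alpha\cos\theta_i-\sin\theta_i$. The function $(1+\sin\theta)/\cos\theta$ is increasing, so $\omega_i\ge1$ for $i\le j$ and $-1\le\omega_i\le1$ for $i\ge j$. Taking the inner product of \eqref{eq:pair} with $(\alpha,-1)$ we get
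\[
\ell_j+\ell_k\ \ge\ \alpha d+\sum_{i\ne j,k}\ell_i\omega_i\ >\ \sum_{i<j}\ell_i-\sum_{i>j,\ i\ne k}\ell_i .
\]
That is, $\sum_{i<j}\ell_i<\sum_{i\ge j}\ell_i$. The other half of (c) follows by reversing the chain.
\end{proof}

\begin{theorem}
\label{thm:count}
Let $n\ge4$.
\begin{enumerate}
\item Any two stable two-link patterns of a chain share a link. Hence a chain has at most $n-1$ stable two-link patterns, and at most $2n$ stable patterns in all.
\item There is a chain with $n-1$ stable two-link patterns and at least $2n-2$ stable patterns in all.
\end{enumerate}
\end{theorem}

\begin{proof}
For item 1, suppose that $\{j,k\}$ and $\{j',k'\}$ are disjoint stable patterns, with $j<k$ and $j<j'<k'$. We mark the data of the second equilibrium with primes. The order $j<k<j'<k'$ contradicts Lemma~\ref{lem:pair}(c), since every link comes after $k$ or before $j'$. The order $j<j'<k'<k$ contradicts Lemma~\ref{lem:pair}(b), which gives both $\ell_{j'}+\ell_{k'}<d$ and $\ell_{j'}+\ell_{k'}>d$.

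This leaves $j<j'<k<k'$. By Lemma~\ref{lem:pair}(a), the ratio $|x_i/x_i'|=|\mu/\mu'|\,r_i'/r_i$ is larger at each of $j,k$ than at each of $j',k'$. So for some constant $\kappa$ the polynomial
\[
c\mapsto \mu'^2+(t'-c)^2-\kappa\big(\mu^2+(t-c)^2\big)
\]
alternates in sign at $c_j>c_{j'}>c_k>c_{k'}$. This is impossible in degree at most two.

Pairwise intersecting two-element sets form a star or a triangle, so there are at most $n-1$ of them. Adding the $n$ singletons and the empty pattern gives at most $2n$.

For item 2, we attach short links to one link that almost fills the span. Let $m_i=M^{2i}$. For $i\ge2$ let $a_i=2^{i-1}$ and $w_i=c_1-c_i$, so that $w_i\sim\frac12M^{2i}$ as $M\to\infty$. Given $k\in\{2,\dots,n\}$, let $\sigma_k=-1$ and $\sigma_i=1$ for $i\ne k$, and define the odd function
\[
g_k(\mu)=\sum_{i=2}^n\frac{\sigma_ia_i\,\mu}{\sqrt{\mu^2+w_i^2}}.
\]
As $M\to\infty$ we have $g_k(M^{2k-1})\to2^{k-1}-2$ and $g_k(M^{2k+1})\to-2$. Fix $M$ so that all these values are within $\frac12$ of their limits, and choose $b\in(\frac12,\frac32)$ that is a regular value of every $g_k$. On $(0,\infty)$, the function $g_k$ crosses $-b$ downward for every $k\ge2$, and crosses $b$ downward for every $k\ge3$. By oddness, the system
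\begin{equation}
g_k(\mu)=b,\qquad g_k'(\mu)<0
\label{eq:cross}
\end{equation}
has a solution $\mu<0$ for each $k\ge2$, and a solution $\mu>0$ for each $k\ge3$.

Now take $d=1$, $\ell_1=1-\varepsilon b$ and $\ell_i=\varepsilon a_i$ for $i\geq 2$. Assumption~\ref{as:main} holds for small $\varepsilon>0$. After eliminating the first link and dividing by $\varepsilon$, problem \eqref{eq:main} becomes
\[
\min\Big\{-\sum_{i\ge2}w_ia_i\sin\phi_i\ :\ \sum_{i\ge2}a_i\cos\phi_i-\frac\varepsilon2\Big|\sum_{i\ge2}a_iu_i\Big|^2=b-\frac{\varepsilon b^2}2\Big\}.
\]
Consider this problem at $\varepsilon=0$. A solution of \eqref{eq:cross} gives a feasible stationary point $u_i=(\mu,w_i)/T_i$, where $T_i=\sigma_i\sqrt{\mu^2+w_i^2}$. The Hessian $\Delta=\operatorname{diag}(a_iT_i)$ of the Lagrangian has one negative entry, and
\[
W=\sum_{i\ge2}\frac{a_iw_i^2}{T_i^3}=g_k'(\mu)<0 .
\]
By Lemma~\ref{lem:inertia} the point is a non-degenerate local minimizer. By the implicit function theorem it persists for small $\varepsilon>0$.

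As $\varepsilon\to0$, the slopes of links $1$ and $2$ tend to $0$ and $w_2/\mu$. So by \eqref{eq:basic} the horizontal multiplier of the resulting stable equilibrium has the sign of $\mu$. Its pattern is therefore $\{k\}$ if $\mu>0$ and $\{1,k\}$ if $\mu<0$. One sufficiently small $\varepsilon$ serves for all $k$. Together with the empty pattern, this gives $1+(n-2)+(n-1)$ stable patterns.
\end{proof}

The chain just constructed has at least $2n-2$ stable equilibria. The upper bound, however, concerns patterns, and a pattern need not determine the shape.

\begin{theorem}
\label{thm:many}
For every $N$ there is a chain having $N$ stable equilibria with the same one-link pattern.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:types} and its proof, it suffices to produce a function $F_{\{k\}}$ with $N$ non-degenerate saddles in the half-plane $\mu>0$. Such saddles survive perturbations that are locally small in $C^2$.

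Let $s_j=j-\frac12$ for $j\in\{1,\dots,N\}$. Choose $a_i>0$ and $b\in\R$ so that $P(s)=bs+\sum_{i=1}^{N-1}a_i|s-i|$ has slope $-(1+s_j)^{-2}$ at each $s_j$. This is possible because these slopes increase with $j$. Then $P(s)+s/(1+s)$ has a non-degenerate local maximum at each $s_j$. For $\delta>0$ put $e=(\sin\delta,\cos\delta)$, $a_0=1/(1-\cos\delta)$ and
\[
G(z)=(a_0+b)|z|+\sum_{i=1}^{N-1}a_i|z-(0,i)|-a_0|z+(0,1)|.
\]
Since $a_0\big(s+1-|se+(0,1)|\big)=2s/\big(s+1+|se+(0,1)|\big)$, the function $G(se)+a_0$ tends to $P(s)+s/(1+s)$ in $C^2$ near each $s_j$ as $\delta\to0$. Fix a small $\delta$ for which $s\mapsto G(se)$ has $N$ non-degenerate local maxima.

Let $F(z)=|z|-e\cdot z+\varepsilon G(z)$. In polar coordinates $(s,\vartheta)$, with $\vartheta$ measured from $e$, we have $F=s(1-\cos\vartheta)+\varepsilon G$. On substituting $\vartheta=\varepsilon\omega$, the critical point equations become
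\[
G_s(s,0)=O(\varepsilon),\qquad s\omega+G_\vartheta(s,0)=O(\varepsilon).
\]
By the implicit function theorem there is a critical point near each of the $N$ maxima, with Hessian determinant $\varepsilon sG_{ss}+O(\varepsilon^2)<0$. Put $d=\sin\delta$ and fix such an $\varepsilon>0$ with $\varepsilon a_0<d<1+\varepsilon(a_0+b)$.

Three small perturbations now turn $F$ into a function \eqref{eq:dual}, up to an additive constant and a translation in $t$. First, in $-e\cdot z=-d\mu-t\cos\delta$, replace $-t$ by $|z-(0,R)|-R$ with $R$ large. Second, split each distance term having a positive weight into terms with weights below $d$, centered at distinct nearby points of the axis. Each term now represents a link, and exactly one term is negative. Third, order these links by decreasing center and give them a common mass $m$ smaller than every gap between centers. In each gap $\gamma$ insert a very short link of mass $\gamma-m$, so that the $c_i$ have the required differences. The resulting chain satisfies Assumption~\ref{as:main}.
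\end{proof}

\section{Solutions to the Uniform Case}
\label{sec:unif}

The examples above use very unequal links. For identical links we can list every stable equilibrium.

\begin{assumption}
\label{as:unif}
In this section $n\ge7$, $m_i=\ell_i=1$ for all $i$, and $1<d<n$.
\end{assumption}

We write $t-c_i=i-\tau$, so that $r_i=\sqrt{\mu^2+(i-\tau)^2}$. Three lemmas eliminate all candidates but one.

\begin{lemma}
\label{lem:nopair}
There is no stable equilibrium of type (2).
\end{lemma}

\begin{proof}
Suppose that $\{j,k\}$, $j<k$, is a stable pattern. Lemma~\ref{lem:pair}(b) gives $k=j+1$, and then (c) gives $j\ge3$ and $k\le n-2$. Let $R=\max(r_j,r_k)\ge\frac12$. Since $|r_{i+1}-r_i|\le1$, we have $r_{j-1},r_{k+1}\le3R$ and $r_{j-2},r_{k+2}\le5R$. As $|x_i|=|\mu|/r_i$ and $\frac23+\frac25>1$, this contradicts Lemma~\ref{lem:pair}(a).
\end{proof}

Now consider an equilibrium with pattern $\{k\}$ and $\mu>0$. Put $h=k-\tau$, $r=r_k$ and $S(x)=x/\sqrt{\mu^2+x^2}$. The function $S$ is odd, increasing, and concave on $[0,\infty)$. The constraint $\sum y_i=0$ reads
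\begin{equation}
\sum_{i\ne k}S(i-\tau)=S(h).
\label{eq:bal}
\end{equation}
As $w$ ranges over $\R^2$, the function $L(i)=w\cdot(\mu,i-\tau)$ ranges over all affine functions, and $w^THw=\mu r^{-3}Q(L)$, where
\[
Q(L)=\sum_{i\ne k}\Big(\frac r{r_i}\Big)^3L(i)^2-L(k)^2 .
\]
By Theorem~\ref{thm:types}, the equilibrium is unstable if $Q$ is positive definite, and stable if $Q$ is indefinite. We will use that a form $\sum_ip_iL(i)^2$, in the two coefficients of $L$, has determinant $\sum_{i<j}p_ip_j(i-j)^2$.

\begin{lemma}
\label{lem:off}
If $k\ne(n+1)/2$, then $Q$ is positive definite.
\end{lemma}

\begin{proof}
By symmetry we may take $k>(n+1)/2$, so $k\ge5$. We claim that $\tau<(n+1)/2$. If $h\le0$, then $S(h+j)+S(h-j)\le0$ for $1\le j\le n-k$. The remaining terms on the left of \eqref{eq:bal}, which include $i=1$, are each less than $S(h)\le0$. So \eqref{eq:bal} fails. If $(n+1)/2\le\tau<k$, then $\sum_{i=1}^nS(i-\tau)\le0<2S(h)$, and \eqref{eq:bal} fails again. This proves the claim, and so $h>k-(n+1)/2\ge\frac12$.

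In each of three cases we bound $Q$ below by a form with positive determinant. That form is positive at $L(i)=i-k$, and hence positive definite.

\emph{Case 1: $k=n$.} The claim gives $r_i\le r$ for all $i$. So $Q(L)\ge\sum_{j=1}^6L(n-j)^2-L(n)^2$, which has determinant $105-91>0$.

\emph{Case 2: $k<n$ and $h\ge1$.} Let $X=r_{k-1}^2/r^2$, $Y=r_{k+1}^2/r^2$, $p=X^{-3/2}$ and $q=Y^{-3/2}$. Since $r_{k-2}\le r$,
\[
Q(L)\ge L(k-2)^2+pL(k-1)^2-L(k)^2+qL(k+1)^2 ,
\]
and this form has determinant $4\big(q(p+2)-1\big)$. From $r_{k\pm1}^2=r^2\pm2h+1$ we get $0<X<1$ and $3X+Y\le4$. By convexity, $1/q\le(4-3X)^{3/2}\le8-7X$. By the arithmetic-geometric mean inequality, $X^{-3/2}+7X\ge5(343/108)^{1/5}>6$. Together these give $1/q<p+2$.

\emph{Case 3: $k<n$ and $h<1$.} Then $n$ is even and $k=n/2+1$, and \eqref{eq:bal} becomes
\[
2S(h)=\sum_{j=0}^{n/2-1}\big(S(j+h)-S(j+1-h)\big).
\]
The term $j=0$ is at most $S(h)$. By concavity, each later term is at most $(2h-1)\big(S(j+h)-S(j-1+h)\big)$. Summing gives $S(h)\le(2h-1)(1-S(h))$. Since $S(h)=h/r$, we obtain $2h^2/r\le2h-1\le h^2$, so $r\ge2$. With $p,q$ as in Case 2, convexity and $h\le r$ give
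\[
\frac1p+\frac1q\le\frac{(r-1)^3+(r+1)^3}{r^3}=2+\frac6{r^2}<4 .
\]
Hence the lower bound $pL(k-1)^2-L(k)^2+qL(k+1)^2$ has determinant $4pq-p-q>0$.
\end{proof}

The middle link requires a finer estimate.

\begin{lemma}
\label{lem:tilt}
If $k=(n+1)/2$ and $h\ne0$, then $Q$ is positive definite.
\end{lemma}

\begin{proof}
By symmetry we may take $h>0$. For $j\in\{1,\dots,k-1\}$ introduce elliptic coordinates by $r_{k\pm j}=j(\xi_j\pm\eta_j)$, so that $0<\eta_j<1<\xi_j$. Put
\[
A_j=\xi_j^2-1,\quad B_j=\eta_j^2,\quad Z_j=1+A_j-B_j,\quad D_j=(1+A_j)(1+6A_j)+B_j(3+2A_j).
\]
From $r_{k\pm j}^2=r^2\pm2hj+j^2$ we get $\xi_j\eta_j=h/j$, $A_j+B_j=r^2/j^2$ and $A_j(1-B_j)=\mu^2/j^2$. Equation \eqref{eq:bal} says that $\sum_jR_j=1$, where
\[
R_j:=\frac{S(h+j)+S(h-j)}{S(h)}=\frac{2rA_j}{j\xi_jZ_j}>0 .
\]
Write $L(k+j)=\alpha+\beta j$. Then $Q=\sum_jQ_j$, where, with $\rho=r/j$ and the other subscripts dropped,
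\begin{align*}
Q_j&=\frac{\rho^3(\alpha+\beta j)^2}{(\xi+\eta)^3}+\frac{\rho^3(\alpha-\beta j)^2}{(\xi-\eta)^3}-R\alpha^2\\
&=\frac{2\rho}{Z^3}\Big(\frac{BD}{\xi}\,\alpha^2-2\rho^2\eta(3\xi^2+\eta^2)\,\alpha\beta j+\rho^2\xi(\xi^2+3\eta^2)\,\beta^2j^2\Big).
\end{align*}
The coefficient of $\alpha^2$ is positive. Minimizing over $\alpha$, and using the identity
\[
D(\xi^2+3\eta^2)-(A+B)(3\xi^2+\eta^2)^2=Z^2(1-B-3A),
\]
we obtain
\[
Q_j\ge2r^3\beta^2\,\frac{\psi_j}{j},\qquad \psi_j:=\frac{\xi_j(1-B_j-3A_j)}{Z_jD_j}.
\]
So it suffices to show that $\sum_j\psi_j/j>0$. The terms $j=1,2,3$ are present since $n\ge7$. From here on $y=r^2$, and symbols without a subscript refer to $j=1$. Thus $y=A+B$ and $\mu^2=(y-B)(1-B)$.

\emph{Step 1: $y<8/7$.} Since $A_j\ge\mu^2/j^2$ and $Z_j\le\xi_j^2\le1+y/j^2$, we have
\[
1\ge R_1+R_2+R_3\ge2\sqrt{\frac{A+B}{A+1}}\cdot\frac{A}{A+1-B}+2(1-B)\Big(1-\frac By\Big)\sum_{j=2}^3\Big(\frac y{y+j^2}\Big)^{3/2}.
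\]
For fixed $B$ the right side increases with $y$, so it is enough to show that it exceeds $1$ at $y=8/7$. There its first term is $\sqrt{8/7}\,(1+A)^{-1/2}\cdot A/(A-\frac1{14})$, with $A>\frac17$. This is a product of positive, decreasing, convex functions, so it is convex. Its tangent at $A=\frac45$ shows that it is at least $1.155-0.351A$. The second term is at least $0.249A(A-\frac17)$. The sum is at least $1.155-0.387A+0.249A^2>1.004$.

\emph{Step 2: $-\psi_1\le(1+2\sqrt{1-B})^{-2}$ and $-\psi_1\le0.3$.} Let $X=3A+B-1$, so that $-\psi_1=(X/Z)/(D/\xi)$. We may assume $X>0$. Since $3+2A\ge3\xi$, we have $D/\xi\ge\xi(1+6A)+3B$. Also $\xi(1+6A)\ge9A$, because
\[
4(1+A)(1+6A)^2-375A^2=(3A-2)^2(16A+1).
\]
Hence $D/\xi\ge3(X+1)$. As $3Z=X+4(1-B)$, it follows that
\[
-\psi_1\le\frac{X}{(X+4(1-B))(X+1)}\le\frac1{(1+2\sqrt{1-B})^2}.
\]
For the second bound we use $D/\xi\ge1+3y+3A$. If $y\le1$, then $Z\le2$ and $X/Z=1-2(1-y)/Z\le y$, so $-\psi_1\le\frac14$. If $y>1$, then $X/Z=2\xi R_1/r-1\le2\xi-1\le1+A$. So $-\psi_1\le(1+A)/(4+3A)$, which is less than $0.3$ by Step 1.

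\emph{Step 3: the terms $j\ge2$.} Here $s=y/j^2<\frac27$ and $A_j\le s$, and
\[
\psi_j=\frac{1-s-2A_j}{1-s+2A_j}\cdot\frac{\sqrt{1+A_j}}{1+3s+(4+2s)A_j+4A_j^2}.
\]
Both factors are positive and decrease in $s$ and in $A_j$. Moreover, $A_j$ is the positive root of $A_j(A_j+1-s)=\mu^2/j^2$, so it increases with $s$ and with $\mu^2$. Thus, for $B\ge B_0$, we get a lower bound for $\psi_j$ by substituting $y=\frac87$ and $\mu^2=(\frac87-B_0)(1-B_0)$. The results are listed below, with the last column taken from Step 2.
\[
\begin{array}{c|cc|c|c}
\text{range of }B& A_2\le& A_3\le&\psi_2/2+\psi_3/3\ge&-\psi_1\le\\ \hline
(0,\,0.05]&2/7&8/63&0.1159&0.1150\\
{[0.05,\,0.2]}&0.2651&0.1166&0.130&0.129\\
{[0.2,\,0.5]}&0.2052&0.0873&0.179&0.172\\
{[0.5,\,1)}&0.0989&0.0392&0.308&0.300
\end{array}
\]
In every row $\psi_1+\psi_2/2+\psi_3/3>0$, and the remaining $\psi_j$ are positive.
\end{proof}

For odd $n$, define $\mu_n>0$ and $d_n$ by
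\begin{equation}
2\sum_{j=1}^{(n-1)/2}\Big(1+\frac{j^2}{\mu_n^2}\Big)^{-3/2}=1,\qquad d_n=2\sum_{j=1}^{(n-1)/2}\Big(1+\frac{j^2}{\mu_n^2}\Big)^{-1/2}-1 .
\label{eq:dn}
\end{equation}
The left side of the first equation increases from $0$ to $n-1$, so $\mu_n$ is well defined. The classification can now be completed.

\begin{theorem}
\label{thm:unif}
Suppose that Assumption~\ref{as:unif} holds.
\begin{enumerate}
\item If $n$ is even, or if $n$ is odd and $d\ge d_n$, then the global minimizer is the only local minimizer of \eqref{eq:main}.
\item If $n$ is odd and $d<d_n$, then there is exactly one other local minimizer. It is symmetric, and its middle link is horizontal, backward and compressed.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:types} and Lemmas~\ref{lem:nopair}, \ref{lem:off} and \ref{lem:tilt}, any other local minimizer has $n$ odd, pattern $\{k\}$ with $k=(n+1)/2$, and $h=0$. In that case \eqref{eq:bal} holds for every $\mu>0$, and the remaining constraint is
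\[
d=2\sum_{j=1}^{k-1}\Big(1+\frac{j^2}{\mu^2}\Big)^{-1/2}-1 .
\]
The right side increases from $-1$ to $n-2$. So there is one candidate if $d<n-2$, and none otherwise. At this candidate, with $L(k+j)=\alpha+\beta j$,
\[
Q=\Big(2\sum_{j=1}^{k-1}\Big(1+\frac{j^2}{\mu^2}\Big)^{-3/2}-1\Big)\alpha^2+2\sum_{j=1}^{k-1}j^2\Big(1+\frac{j^2}{\mu^2}\Big)^{-3/2}\beta^2 .
\]
This form is indefinite for $\mu<\mu_n$ and positive definite for $\mu>\mu_n$. So the candidate is stable for $d<d_n$ and unstable for $d>d_n$.

Finally, suppose that the candidate $u$ at $d=d_n$ is a local minimizer. By continuity of the multipliers, every equilibrium close to $u$, for a span close to $d_n$, has pattern $\{k\}$. By the above, no other local minimizer for the span $d_n$ lies near $u$. Hence $u$ is strict, since nearby feasible points of equal energy would be local minimizers too. The constraints are regular at $u$, so minimizing over a small closed neighborhood of $u$ gives a local minimizer near $u$ for every $d$ slightly larger than $d_n$. It has pattern $\{k\}$, which we have shown to be impossible.
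\end{proof}

In the second stable shape the two halves of the chain cross, forming a loop at the bottom. As $n$ grows, $\mu_n$ decreases to the root $\mu_\infty\approx0.987$ of the first equation in \eqref{eq:dn} with an infinite sum. Therefore $d_n\sim2\mu_\infty\ln n$, while $d_7\approx2.00$. The hypothesis $n\ge7$ cannot be weakened to $n\ge6$. Indeed, for $n=k=6$ and $\mu\to\infty$, equation \eqref{eq:bal} has a root $\tau\to\frac94$ and the span tends to $4$. The form $Q$ tends to $\sum_{i\le5}L(i)^2-L(6)^2$, which has determinant $50-55<0$. So six identical links can rest with an end link folded back.

For $n\geq7$ identical links, then, the number of stable equilibria is decided by the parity of $n$ and one non-linear equation. For general chains two questions remain open. We have not determined whether the largest number of stable patterns is $2n-2$, $2n-1$ or $2n$. Nor do we know whether the number of stable equilibria, like the number of their patterns, is $O(n)$.

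\end{document}
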